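\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{enumerate}
\usepackage[noend,ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\newcommand{\loss}{\mathrm{loss}}
\newcommand{\lip}{\mathrm{lip}}
\newcommand{\diam}{\mathrm{diam}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\Seg}{\textsc{Seg-Coreset}}
\newcommand{\Guard}{\textsc{Guard}}
\newcommand{\Coreset}{\textsc{Coreset}}

\title{Optimal coresets for weighted $k$-clustering of segments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We study the fitting of $k$ multiplicatively weighted centers to $n$ segments in $\R^d$. The loss of a segment is the integral of an $r$-log-Lipschitz function of the weighted distance to the nearest center. Denisov, Dolev, Feldman and Segal gave $\eps$-coresets of size $(k+1)^{O(k)}d^*\eps^{-2}\log^2(n/\eps)$ for this problem, where $d^*$ is a VC-dimension that grows with $d$. For fixed $r$, we reduce the size to $O(2^k\eps^{-2}\log n)$ in every dimension, and one coreset serves all $r$-log-Lipschitz losses at once. This is optimal up to a constant factor, jointly in $k$, $\eps$ and $n$, when $k\ge3$ and $d$ and $n$ are large enough. For constant $k$ and $\eps$, the construction takes $O(nd)$ time. For a single segment we reduce the size from $O(k^{r+2}/\eps)$ to $O(k^{r+1}/\eps)$, which is optimal for $k\ge2$. Both lower bounds allow the coreset points to lie anywhere in $\R^d$.
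\end{abstract}

\section{Introduction}
A segment carries a continuum of points, so its clustering loss is an integral. Denisov, Dolev, Feldman and Segal~\cite{DDFS} showed that a sum of $n$ such integrals can be replaced by a short weighted sum over points, and applied this to road maps and to motion vectors in video. They place a grid on every segment and compress the union of the grids with the coreset of Feldman and Schulman~\cite{FS}. In this paper we determine how short the sum can be.

\subsection{Segment clustering}
\begin{definition}\label{def:segment}
A \emph{segment} is a map $\ell:[0,1]\to\R^d$ of the form $\ell(t)=u+tv$ with $u,v\in\R^d$. A non-decreasing function $\lip:[0,\infty)\to[0,\infty)$ is \emph{$r$-log-Lipschitz} if $\lip(at)\le a^r\lip(t)$ whenever $a\ge1$ and $t\ge0$.
\end{definition}

\begin{problem}[Segment clustering~\cite{DDFS}]\label{prob}
Given a set $L$ of $n$ segments and an $r$-log-Lipschitz function $\lip$, find centers $c_1,\dots,c_k\in\R^d$, with weights $w_1,\dots,w_k\ge0$ from a prescribed range, that minimize
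\[
\sum_{\ell\in L}\int_0^1\min_{i\le k}\lip\big(w_i\|\ell(t)-c_i\|\big)\,dt .
\]
\end{problem}
Examples of $\lip$ are $t$, $t^2$, the Huber and Tukey losses, and truncated powers.

\subsection{Coresets}
A coreset is a weighted set of points that approximates this loss within a factor of $1\pm\eps$, for all centers and all weights.

\textbf{Coresets for weighted centers.}
These were introduced, for point inputs, by Feldman, Fiat and Sharir~\cite{FFS}. Har-Peled~\cite{HP} showed that an exponential dependence on $k$ and a logarithmic dependence on $n$ are each necessary, already on a line. The best upper bound that we know of is $(k+1)^{O(k)}\eps^{-2}\log^2n\,(d^*+\log(1/\delta))$~\cite{FS}, where $\delta$ is the failure probability and $d^*$ is the VC-dimension of the sublevel sets of the loss. For ordinary $k$-means and $k$-median, nearly tight bounds independent of $n$ and $d$ are known~\cite{CLSS,HLW}. By~\cite{HP}, they cannot extend to weighted centers.

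\textbf{Coresets for segments.}
The two main theorems of~\cite{DDFS} give $O(k^{r+2}/\eps)$ points for one segment and, for $n$ segments, the bound of~\cite{FS} with $n$ replaced by $O(nk^{r+2}/\eps)$. We know of no later improvement. Table~\ref{tab} compares them with our results.

\begin{table}[h]
\centering
\caption{Coreset sizes for fixed $r$ and constant failure probability. The ranges in which the lower bounds hold are given in Theorem~\ref{thm:lower}.}\label{tab}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|}
\hline
 & One segment & $n$ segments\\ \hline
Upper bound of~\cite{DDFS} & $O(k^{r+2}/\eps)$ & $(k+1)^{O(k)}d^*\eps^{-2}\log^2(n/\eps)$\\
Our upper bound & $O(k^{r+1}/\eps)$ & $O(2^k\eps^{-2}\log n)$\\
Our lower bound & $\Omega(k^{r+1}/\eps)$ & $\Omega(2^k\eps^{-2}\log n)$\\ \hline
\end{tabular}
\end{table}

\subsection{Novelty}
The usual analysis multiplies the total sensitivity by the complexity of a query, and the latter grows with $k$. We show that the two costs are never paid together.

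\textbf{Sensitivity against complexity.}
Take $N$ points and set aside a suitable eighth of them. Suppose that $k$ balls, all far from a remaining point $p$, leave only about $uN/2^k$ points uncovered. We prove that all but $O(1+\log u)$ of their centers lie at geometrically increasing distances from $p$. Near $p$, this whole geometric sequence is no more complex than one center. The saving grows polynomially in $u$ and the complexity only polylogarithmically, so no power of $k$ is left.

\textbf{All centers, scales and losses at once.}
On any $m$ points, the bounded monotone radial functions that are Lipschitz in the logarithm of the distance have Gaussian width $O(\sqrt m)$. The center, the scale and the shape of the function are all free. This removes $d^*$ at no logarithmic cost.

\textbf{Relation to prior techniques.}
Small subsets that certify a cover by expanded balls go back to~\cite{APV}, and peeling such subsets to bound sensitivities is from~\cite{VX}. Repeated halving is classical~\cite{Mat}. Our partial coloring step is the argument of Gluskin and Giannopoulos~\cite{Gia}, combined with Royen's inequality~\cite{Roy}. Treating an unknown Lipschitz function by majorizing measures (Lemma~\ref{lem:comp}) is an idea of Boedihardjo~\cite{Boe}. The lower bound for $n$ segments combines multiscale instances in the spirit of~\cite{HP} with a query orthogonal to the coreset, as in~\cite{CLSS}.

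\subsection*{Paper structure}
Section~\ref{sec:results} states the algorithms and the theorems, and the appendix contains all proofs. Section~\ref{app:seg} treats one segment. Sections~\ref{app:one} and~\ref{app:min} bound Gaussian widths. Section~\ref{app:guard} proves the geometric trade-off, and Section~\ref{app:color} turns it into colorings. Section~\ref{app:main} proves the main theorem, and Section~\ref{app:lower} proves the lower bounds.

\section{Theoretical Results}\label{sec:results}
\subsection{Notation and Definitions}
\textbf{Notations.}
We fix $r>0$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $r$, and $C$ denotes a sufficiently large such constant. We write $\log=\log_2$ and $\clip(t,a,b)=\min\{b,\max\{a,t\}\}$. The closed Euclidean ball is $B(c,R)$. Point sets may contain several copies of a point, which count as different elements. For a function $f$ and a finite set $X$, let $f(X)=\sum_{x\in X}f(x)$. Running times count operations on real numbers.

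We allow every center to have its own loss function.

\begin{definition}[Query and loss]\label{def:query}
A \emph{query} is a function
\[
f(x)=\min_{i\le k}\lip_i(\|x-c_i\|),
\]
where $c_i\in\R^d$ and every $\lip_i$ is $r$-log-Lipschitz. It is a \emph{power query} if $\lip_i(t)=(w_it)^r$ for some weights $w_i\ge0$. For a set $L$ of segments, $\loss(f,L)=\sum_{\ell\in L}\int_0^1f(\ell(t))\,dt$.
\end{definition}

\begin{definition}[$(\eps,k)$-coreset]\label{def:coreset}
A finite set $S\subset\R^d$ with weights $w:S\to[0,\infty)$ is an \emph{$(\eps,k)$-coreset} for $L$ if every query $f$ satisfies
\begin{equation}\label{eq:coreset}
\Big|\loss(f,L)-\sum_{p\in S}w(p)f(p)\Big|\le\eps\cdot\loss(f,L).
\end{equation}
\end{definition}
Taking $\lip_i(t)=\lip(w_it)$ gives the guarantee of~\cite{DDFS} for Problem~\ref{prob}, for every $\lip$ simultaneously.

\subsection{Algorithms}
\subsubsection{Algorithm~\ref{alg:seg}.}
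For one segment we use a uniform grid, as in~\cite{DDFS}. A sharper analysis allows a grid that is coarser by a factor of order $k$.

\begin{algorithm}[h]
\caption{$\Seg(\ell,k,\eps)$; see Theorem~\ref{thm:seg}.}\label{alg:seg}
\KwIn{A segment $\ell$, an integer $k\ge1$, and $\eps\in(0,1/10]$.}
\KwOut{An $(\eps,k)$-coreset for $\{\ell\}$.}
$s:=\lceil 2k(4k+1)^r/\eps\rceil$\;
\Return the points $\ell((j-\frac12)/s)$, $j=1,\dots,s$, each of weight $1/s$\;
\end{algorithm}

\begin{theorem}\label{thm:seg}
Algorithm~\ref{alg:seg} returns an $(\eps,k)$-coreset for $\{\ell\}$ of size $O(k^{r+1}/\eps)$.
\end{theorem}

\subsubsection{Algorithm~\ref{alg:guard}.}
The next procedure selects the points that we set aside. To cover its output by $\kappa$ balls that are far from another input point, one needs centers at $h$ different scales; see Lemma~\ref{lem:guard}.

\begin{algorithm}[h]
\caption{$\Guard(Y,\kappa,h)$; see Lemma~\ref{lem:guard}.}\label{alg:guard}
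\KwIn{An ordered non-empty set $Y\subset\R^d$, and integers $\kappa\ge1$, $h\ge0$.}
\KwOut{A subset of $Y$.}
\lIf{$h=0$ or all points of $Y$ coincide}{\Return the last point of $Y$}
Pick $y_0\in Y$, and set $\sigma:=\max_{y\in Y}\|y-y_0\|/20$ and $Z:=\emptyset$\;
\For{$y\in Y$}{
Add $y$ to $Z$ if its distance from every point of $Z$ exceeds $\sigma$\;
\lIf{$|Z|=\kappa+1$}{\Return $Z$}
}
Split $Y$ into cells $Y_z$, $z\in Z$, by the nearest point of $Z$, keeping the order\;
\Return $Z\cup\bigcup_{z\in Z}\Guard(Y_z,\kappa-|Z|+1,h-1)$\;
\end{algorithm}

This procedure yields two reductions for point sets, both proved in Section~\ref{app:color}. A \emph{coloring} of $X$ is a vector $\chi\in\{-1,0,1\}^X$, and a point $x$ is \emph{colored} if $\chi_x\ne0$. The coloring has \emph{error} $\eta$ if $|\sum_x\chi_xf(x)|\le\eta f(X)$ for every query $f$.

\begin{lemma}[Coloring]\label{lem:color}
Let $X\subset\R^d$ have $N\ge2^{k+14}$ points.
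\begin{enumerate}[(i)]
\item Some coloring colors at least $N/6$ points and has error $O(\sqrt{2^k/N})$. It can be found in time $d\cdot2^{N^{O(1)}}$.
\item In time $O(N^3d)$ one can draw a coloring that colors at least $7N/8$ points and, with probability at least $1-\delta$, has error $O\big(\sqrt{2^k(k+\log(1/\delta))/N}\big)$.
\end{enumerate}
\end{lemma}

The second reduction is needed only for the running time.

\begin{lemma}[Filtering]\label{lem:filter}
Let $X\subset\R^d$ have $N\ge2^{Ck}$ points. In time $O(Nkd)$ one can draw sets $X_1,X_2\subseteq X$ of at most $N^{0.95}$ points each such that, with probability at least $1-N^{-1/5}$, every query $f$ satisfies
\[
|f(X_1)+N^{1/16}f(X_2)-f(X)|\le N^{-1/20}f(X).
\]
\end{lemma}

\subsubsection{Algorithm~\ref{alg:main}.}
We replace the segments by grids and filter their union into a constant number of small parts. Each part is then thinned in rounds. A \emph{class} of a part consists of all its points of one weight. A round shrinks the bound $N$ on the class sizes by a constant factor and creates at most one new class.

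\begin{algorithm}[h]
\caption{$\Coreset(L,k,\eps,\delta)$; see Theorem~\ref{thm:main}.}\label{alg:main}
\KwIn{A set $L$ of $n$ segments, an integer $k\ge1$, and $\eps,\delta\in(0,1/10]$.}
\KwOut{With probability at least $1-\delta$, an $(\eps,k)$-coreset for $L$.}
$P:=\bigcup_{\ell\in L}\Seg(\ell,k,\eps/4)$, regarded as a single part\;
$M:=\max\{|P|^{1/4},(2^k/(\eps\delta))^C\}$\;
$N_{\rm opt}:=C2^k/\eps^2$ and $N_{\rm fast}:=N_{\rm opt}\cdot\big(k+\log(\log(2n)/\delta)\big)$\;
\While{some part $X$ has more than $M$ points}{
Replace $X$ by the parts $X_1,X_2$ of Lemma~\ref{lem:filter}, and multiply the weights in $X_2$ by $|X|^{1/16}$\;
}
\For{every part}{
$N:=$ the size of the part\;
\While{$N>N_{\rm opt}$}{
In every class, color the uncolored points repeatedly until at most $N/4$ are left. Use Lemma~\ref{lem:color}(ii) if $N>N_{\rm fast}$, and Lemma~\ref{lem:color}(i) otherwise\;
In every class with more $+1$'s than $-1$'s, negate the colors\;
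Delete the points colored $-1$, double the weights of the points colored $+1$, erase the colors, and set $N:=3N/4$\;
}
}
\Return the union of the parts\;
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $L$ be a set of $n$ segments in $\R^d$, let $k\ge1$, and let $\eps,\delta\in(0,1/10]$. The output $(S,w)$ of Algorithm~\ref{alg:main} consists of points on the segments and satisfies the following.
\begin{enumerate}[(i)]
\item With probability at least $1-\delta$, it is an $(\eps,k)$-coreset for $L$.
\item $|S|=O\big(2^k\eps^{-2}\log(2n)\big)$.
\item For constant $k,\eps,\delta$, it is computed in $O(nd)$ time.
\end{enumerate}
If the rounds stop at $N_{\rm fast}$ instead of $N_{\rm opt}$, then (i) still holds, the bound in (ii) grows by the factor $k+\log(\log(2n)/\delta)$, and the running time for all parameters is $O(ndk^{r+2}/\eps)+d\,(2^k/(\eps\delta))^{O(1)}$.
\end{theorem}
A point is a segment with $v=0$, so Theorem~\ref{thm:main} also improves the size bound of~\cite{FS} for Euclidean point sets.

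\subsection{Lower bounds}
The sizes in Theorems~\ref{thm:seg} and~\ref{thm:main} cannot be reduced, even for the single loss $\lip(t)=t^r$.

\begin{theorem}\label{thm:lower}
For every $r>0$ there is $\eps_0>0$ such that the following hold for $\eps\le\eps_0$.
\begin{enumerate}[(i)]
\item Let $k\ge2$, and let $L$ consist of one segment of positive length. Every weighted set that satisfies~\eqref{eq:coreset} for all power queries has $\Omega(k^{r+1}/\eps)$ points.
\item Let $k\ge3$, $d\ge\eps^{-2}$ and $n\ge(2^k/\eps^2)^2$. There is a set $L$ of $n$ segments in $\R^d$ for which every weighted set that satisfies~\eqref{eq:coreset} for all power queries has $\Omega(2^k\eps^{-2}\log n)$ points.
\end{enumerate}
\end{theorem}

\subsection*{Conclusion and future work}
In the ranges of Theorem~\ref{thm:lower}, the optimal coreset size is $\Theta(k^{r+1}/\eps)$ for one segment and $\Theta(2^k\eps^{-2}\log n)$ for $n$ segments. Two questions remain. First, our last rounds use exhaustive search, whose cost is doubly exponential in $k$ and exponential in a power of $1/\eps$. We do not know how to reach the optimal size within the time of the fast variant. Second, we have not determined the dependence on $\eps$ for $n$ segments in a fixed dimension.

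\appendix
\section*{Appendix}

\section{Analysis of Algorithm~\ref{alg:seg}}\label{app:seg}
We first compare the maximum of a query on a segment with its mean.

\begin{lemma}\label{lem:max}
Every query $f$ and every point $p$ of a segment $\ell$ satisfy $f(p)\le2(4k+1)^r\loss(f,\{\ell\})$.
\end{lemma}
\begin{proof}
We may assume that $\ell$ has length $\lambda>0$. Put $a=4k+1$. If $f(x)<a^{-r}f(p)$, then $\lip_i(\|x-c_i\|)<a^{-r}\lip_i(\|p-c_i\|)$ for some $i$, so $x\in B(c_i,\|p-c_i\|/a)$. If this ball meets $\ell$, then $(1-1/a)\|p-c_i\|\le\lambda$, so its diameter is at most $2\lambda/(a-1)=\lambda/(2k)$. Thus the $k$ balls cover at most half of $\ell$, and $f\ge a^{-r}f(p)$ on the rest.
\qed\end{proof}

\begin{proof}[of Theorem~\ref{thm:seg}]
For every $\tau\ge0$, the set $\{t\in[0,1]:f(\ell(t))\le\tau\}$ is a union of $k$ intervals, and hence of at most $k$ disjoint intervals. The length of an interval differs by at most $1/s$ from the total weight of its grid points. Integrating over $\tau$ from $0$ to $\sup_t f(\ell(t))$ bounds the error by $(k/s)\sup_tf(\ell(t))$. By Lemma~\ref{lem:max}, this is at most $\eps\cdot\loss(f,\{\ell\})$.
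\qed\end{proof}

\section{Bounding the Gaussian width of one center}\label{app:one}
The \emph{width} of a bounded set $A\subset\R^m$ is $\W(A)=\E\sup_{a\in A}\langle\gamma,a\rangle$, where $\gamma$ is a standard Gaussian vector. A function on $m$ points is identified with its vector of values. We use the following standard facts.
\begin{enumerate}[(W1)]
\item Deleting coordinates does not increase the width. The set of sums $a+b$, and the set of coordinatewise minima $\min\{a,b\}$, with $a\in A$ and $b\in B$, have width at most $\W(A)+\W(B)$. For minima this is the Sudakov--Fernique inequality, since $\|\min\{a,b\}-\min\{a',b'\}\|^2\le\|a-a'\|^2+\|b-b'\|^2$.
\item If $A_1,\dots,A_J\subseteq B(0,R)$ and $T_j=\sup_{a\in A_j}\langle\gamma,a\rangle$, then Gaussian concentration gives $\E\max_j(T_j-\E T_j)_+\le R\sqrt{2\ln(J+1)}$.
\item Apply a fixed non-decreasing function $\R\to[-8,8]$ to every coordinate of the vectors in a subspace of $\R^m$ of dimension at most two. For $\eta\le1$, the image has a Euclidean $\eta\sqrt m$-net of size $(2/\eta)^{O(1)}$~\cite[Section~2.6]{VW}.
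\end{enumerate}
For a pseudometric space $(\Phi,\varrho)$ with covering numbers $\mathcal N(\eta)$, let $I(\Phi)=\int_0^\infty\sqrt{\ln\mathcal N(\eta)}\,d\eta$. The next lemma isolates the argument of~\cite[Section~2]{Boe}.

\begin{lemma}\label{lem:comp}
Let $A\subset\R^m$ be bounded, and let $F:A\times\Phi\to\R^m$ satisfy $\|F(a,\phi)-F(a',\phi')\|=O(\|a-a'\|+\varrho(\phi,\phi'))$. Then the image of $F$ has width $O(\W(A)+I(\Phi))$.
\end{lemma}
\begin{proof}
Talagrand's functional is $\gamma_2(T)=\inf\sup_{t\in T}\sum_{j\ge0}2^{j/2}\mathrm{dist}(t,T_j)$, where the infimum is over subsets with $|T_0|=1$ and $|T_j|\le2^{2^j}$. By generic chaining~\cite{Tal}, the image has width $O(\gamma_2(A\times\Phi))$, where the product carries the sum of the two distances. We have $\gamma_2(A\times\Phi)\le3\gamma_2(A)+3\gamma_2(\Phi)$ by~\cite[Lemma~2.1]{Boe}. The majorizing measure theorem gives $\gamma_2(A)=O(\W(A))$, and Dudley's bound gives $\gamma_2(\Phi)=O(I(\Phi))$~\cite{Tal}.
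\qed\end{proof}

\begin{definition}
A \emph{profile} is a non-decreasing function $\psi:[0,\infty)\to[0,1]$ with $\psi(b)-\psi(a)\le\ln(b/a)$ for all $0<a\le b$.
\end{definition}

We start with profiles that are constant below the distance from the center to a fixed point.

\begin{lemma}\label{lem:anchor}
Fix $z\in\R^d$ and a set $G$ of $m$ points. Consider the functions $x\mapsto\psi(\|x-c\|)$ on $G$, where $c\ne z$ and $\psi$ is a profile that is constant on $[0,\|c-z\|/300]$. They have width $O(\sqrt m)$.
\end{lemma}
\begin{proof}
Take $z=0$, and put $\rho=\|c\|$ and $a_c(x)=2\langle x,c\rangle/(\|x\|^2+\rho^2)\in[-1,1]$. Then $\|x-c\|^2=(\|x\|^2+\rho^2)(1-a_c(x))$.

\textbf{The set $A=\{a_c:c\neq0\}$.}
Let
\[
V(\tau)=\sum_{x\in G,\ x\ne0}\gamma_x\frac{x}{\|x\|}\operatorname{sech}(\ln\|x\|-\tau).
\]
Then $\langle\gamma,a_c\rangle=\langle V(\ln\rho),c/\rho\rangle$. Also $\sup_\tau\|V(\tau)\|^2\le\int_\R(\|V\|^2+\|V'\|^2)$, and the integral has expectation at most $(2+2/3)m$. Hence $\W(A)\le\sqrt{3m}$.

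\textbf{A product structure.}
If $1-a_c(x)<10^{-6}$, then $\|x\|\le2\rho$, so $10^{-6}(\|x\|^2+\rho^2)\le(\rho/300)^2$. Raising $1-a_c(x)$ to $10^{-6}$ therefore does not change the value of $\psi$. Define
\[
\phi(t)=\psi(e^t),\quad s_x(\rho)=\tfrac12\ln(\|x\|^2+\rho^2),\quad y(a)=\tfrac12\ln\max\{1-a,10^{-6}\}.
\]
Then $\psi(\|x-c\|)=\phi\big(s_x(\rho)+y(a_c(x))\big)$. Here $\phi:\R\to[0,1]$ is non-decreasing and $1$-Lipschitz, and $y:[-1,1]\to[-7,7]$ is $O(1)$-Lipschitz. Let $\Phi$ be the set of all pairs $(\phi,\rho)$, with
\[
\varrho\big((\phi,\rho),(\phi',\rho')\big)^2=\sum_{x\in G}\sup_{|u|\le7}\big|\phi(s_x(\rho)+u)-\phi'(s_x(\rho')+u)\big|^2 .
\]
Lemma~\ref{lem:comp} applies to $F(a,(\phi,\rho))_x=\phi(s_x(\rho)+y(a_x))$. It remains to show that $I(\Phi)=O(\sqrt m)$.

\textbf{The entropy of $\Phi$.}
Fix an integer $J\ge1$ and a pair $(\phi,\rho)$. Let $\theta_j=\inf\{t:\phi(t)\ge j/J\}$ for $j=1,\dots,J$. The step function $\frac1J\sum_j\mathbf 1[t\ge\theta_j]$ is within $1/J$ of $\phi$. As $\phi$ is $1$-Lipschitz,
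\[
\Big|\phi(t)-\frac1J\sum_{j=1}^J\clip\big(J(t-\theta_j),0,1\big)\Big|\le\frac2J .
\]
Only a bounded range of $t$ is used, so infinite $\theta_j$ may be replaced by finite numbers. At $t=s_x(\rho)+u$ with $|u|\le7$, the $j$-th term equals $\clip(J(v_{j,x}+u),0,1)$, where $v_{j,x}=\clip(s_x(\rho)-\theta_j,-8,8)$.

Now $v_{j,x}$ is a fixed non-decreasing function of $e^{-2\theta_j}\|x\|^2+e^{-2\theta_j}\rho^2$. By (W3), the possible vectors $v_j$ have a $\sqrt m/J^2$-net of size $(2J)^{O(1)}$. Rounding $v_1,\dots,v_J$ to this net splits $\Phi$ into $(2J)^{O(J)}$ sets of diameter at most $6\sqrt m/J$. Since $\Phi$ has diameter at most $\sqrt m$,
\[
I(\Phi)=O\Big(\sqrt m\int_0^1\sqrt{\eta^{-1}\ln(2/\eta)}\,d\eta\Big)=O(\sqrt m).
\]
\qed\end{proof}

To remove the fixed point, we cut a profile into pieces according to the number of points near its center.

\begin{lemma}\label{lem:one}
On a set $G$ of $m$ points, the functions $x\mapsto\psi(\|x-c\|)$, over all $c\in\R^d$ and all profiles $\psi$, have width $O(\sqrt m)$.
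\end{lemma}
\begin{proof}
It suffices to treat $c\notin G$. Indeed, any other function is the limit on $G$, as $\tau\to0$, of the functions with profile $\min\{\psi(t),\psi(0)+\ln\max\{1,t/\tau\}\}$ and with a center outside $G$ within distance $\tau$ of $c$.

\textbf{Families of pieces.}
For integers $0\le l\le\log m$, put $m_l=m2^{-l}$. Greedily choose disjoint subsets of $G$ with more than $m_l/2$ points, each time of the smallest possible diameter. Let $Z_l$ contain one point of each, so $|Z_l|\le2^{l+1}$. If $B(c,R)$ holds more than $m_l/2$ points of $G$, then it meets a chosen set of diameter at most $2R$. In that case $Z_l$ has a point within $3R$ of $c$.

Let $G_l(z)$ consist of the $\lfloor m_l\rfloor$ points of $G$ nearest to $z$. For $l'\ge l$ and $z\in Z_{l'}$, let $A_{l,l',z}$ consist of $0$ and of all vectors that
\begin{itemize}
\item equal a function from Lemma~\ref{lem:anchor} for $z$, minus a constant in $[0,1]$, and
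\item vanish outside $G_l(z)$ and have at most $m_{l'}$ non-zero entries.
\end{itemize}
These vectors have norm at most $\sqrt{m_{l'}}$. Lemma~\ref{lem:anchor}, applied to $G_l(z)$, gives $\W(A_{l,l',z})=O(\sqrt{m_l})$. Let $A_l$ be the union over $l'$ and $z$. By (W2),
\[
\W(A_l)=O\Big(\sqrt{m_l}+\sum_{l'\ge l}\sqrt{m_{l'}(l'+1)}\Big)=O\big(\sqrt{m_l(l+1)}\big).
\]
The sum over $l$ is $O(\sqrt m)$. By (W1), it suffices to write $\psi(\|x-c\|)$ as a constant in $[0,1]$ plus one vector from every $A_l$.

\textbf{The decomposition.}
Let $n_j=|G\cap B(c,10^j)|$. Let $j_-$ be the least integer with $n_j\ge1$, and $j_+$ the least with $n_j=m$. An integer $j\in[j_-,j_+]$ has \emph{type} $l$ if $m_l/2<n_{j+1}\le m_l$. The integers of a type $l$ that occurs form an interval $[j_1,j_2]$, with which we associate
\[
g_l(x)=\psi\big(\clip(\|x-c\|,10^{j_1-1},10^{j_2})\big)-\psi(10^{j_2}).
\]
Telescoping gives $\psi(\|x-c\|)=\psi(10^{j_+})+\sum_lg_l(x)$ on $G$. We check that $g_l\in A_l$.

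Put $j^*=\min\{j_1+1,j_2\}$, and define $l'\ge l$ by $m_{l'}/2<n_{j^*}\le m_{l'}$. The support of $g_l$ lies in $B(c,10^{j_2})$. We have $n_{j_2}\le m_{l'}$, because either $j_2=j^*$, or $j^*=j_1+1$ and $l'=l$. Choose $z\in Z_{l'}$ with $\|c-z\|\le3\cdot10^{j^*}$. The clipped profile is constant up to $10^{j_1-1}\ge\|c-z\|/300$. Finally,
\[
B(c,10^{j_2})\subseteq B(z,4\cdot10^{j_2})\subseteq B(c,10^{j_2+1}),
\]
and the last ball holds at most $m_l$ points of $G$. So $g_l$ vanishes outside $G_l(z)$, and $g_l\in A_{l,l',z}$.
\qed\end{proof}

\section{Width bound for the minimum over $k$ centers}\label{app:min}
Centers at geometrically increasing distances contribute $O(\sqrt m)$ in total.

\begin{lemma}\label{lem:min}
Let $G$ be a set of $m$ points of diameter $\Delta$, let $x_G\in G$, and let $0\le q\le k$. Let $\mathcal F(G,q)$ consist of the functions $\min_{i\le k}\psi_i(\|x-c_i\|)$ on $G$, where the $\psi_i$ are profiles and $\|c_j-x_G\|\ge4^{j-1}\Delta$ for $1\le j\le k-q$. Then $\W(\mathcal F(G,q))=O((q+1)\sqrt m)$.
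\end{lemma}
\begin{proof}
If $\Delta=0$, the functions are constants in $[0,1]$. Assume that $\Delta>0$ and $x_G=0$. By (W1) and Lemma~\ref{lem:one}, it suffices to show that the minima over $2\le j\le k-q$ have width $O(\sqrt m)$.

Let $\eta_j=4^{1-j}\le1/4$. Let $E_j$ consist of the functions $\psi(\|x-c\|)-\psi(\|c\|)$ with $\|c\|\ge\Delta/\eta_j$. Such a function equals $\phi(a(x))$, where
\[
a(x)=\frac{\|x\|^2-2\langle x,c\rangle}{\|c\|^2}\in[-2\eta_j,3\eta_j],\qquad \phi(a)=\psi(\|c\|\sqrt{1+a})-\psi(\|c\|).
\]
The vectors $a$ have width at most
\[
\frac{\eta_j^2}{\Delta^2}\E\Big|\sum_x\gamma_x\|x\|^2\Big|+\frac{2\eta_j}{\Delta}\E\Big\|\sum_x\gamma_xx\Big\|\le3\eta_j\sqrt m .
\]
On $[-2\eta_j,3\eta_j]$, the function $\phi$ is $1$-Lipschitz and vanishes at $0$. Such functions are bounded by $3\eta_j$ and have a uniform $\eta$-net of size $e^{O(\eta_j/\eta)}$. Lemma~\ref{lem:comp}, with $\varrho(\phi,\phi')=\sqrt m\,\|\phi-\phi'\|_\infty$, gives $\W(E_j)=O(\eta_j\sqrt m)$.

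Let $M_j$ consist of the functions $\min_{j\le i\le k-q}\psi_i(\|x-c_i\|)$, each minus its value at $0$. Their entries are bounded by $3\eta_j$, and $M_{k-q}=E_{k-q}$. For $j<k-q$, a member of $M_j$ has the form $\min\{e+b,e'+b'\}$, where $e\in E_j$, $e'\in M_{j+1}$, and $b,b'\ge0$ are constants, one of which is zero. Capping $b$ and $b'$ at $6\eta_j$ does not change this minimum. By (W1), $\W(M_j)\le\W(M_{j+1})+O(\eta_j\sqrt m)$. Hence $\W(M_2)=O(\sqrt m)$. Restoring the value at $0$ adds at most $\sqrt m$.
\qed\end{proof}

\section{Analysis of Algorithm~\ref{alg:guard}}\label{app:guard}
In this section a ball has a designated center, and may be open, closed or empty. A point $p$ is \emph{far} from a ball $B$ with center $c$ if $\|p-c\|>201\|x-c\|$ for all $x\in B$. In that case $p\notin B$, and the triangle inequality gives, for every $x\in B$,
\begin{equation}\label{eq:far}
0.99\|p-x\|\le\|p-c\|\le1.01\|p-x\|,\qquad \diam(B)<\|p-x\|/100 .
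\end{equation}

\begin{lemma}\label{lem:guard}
Let $S=\Guard(Y,\kappa,h)$.
\begin{enumerate}[(i)]
\item $|S|\le3(3/2)^\kappa(4/3)^h$, and $S$ is computed in time $O(|Y|\kappa d)$.
\item Suppose that at most $\kappa$ balls cover $S$, and that $p\in Y$ is far from all of them. Then some $p^*\in S$ comes after $p$ in the order, and some $h$ of the centers have positive distances $D_1,\dots,D_h$ from $p$, such that $D_j\ge4D_{j-1}$ for $j=1,\dots,h$, where $D_0=\|p-p^*\|$.
\end{enumerate}
In particular, $\Guard(Y,k,k+1)$ has at most $2^{k+2}$ points, and it cannot be covered by $k$ balls that are all far from one point of $Y$.
\end{lemma}
\begin{proof}
\textbf{Claim (i).}
Put $\Theta(\kappa,h)=(3/2)^\kappa(4/3)^h$. We prove $|S|\le3\Theta(\kappa,h)-2$ by induction. A call without recursion returns at most $\kappa+1\le3(3/2)^\kappa-2$ points. Otherwise $s=|Z|\ge2$, and $s(2/3)^{s-1}\le4/3$ gives $s\,\Theta(\kappa-s+1,h-1)\le\Theta(\kappa,h)$. Thus $|S|\le s+3\Theta(\kappa,h)-2s$, as required. A call spends $O(|Z|d)$ time per point, and the values of $|Z|$ along a branch of the recursion sum to $O(\kappa)$.

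\textbf{Claim (ii).}
Let $\Delta=\diam(Y)$. We use induction on $h$, and also prove that $D_h\le1.01\Delta$. For $h=0$, take the last point of $Y$. Let $h\ge1$. Then $\Delta>0$, since a copy of $p$ cannot be covered, and $\Delta/40\le\sigma\le\Delta/20$.

By~\eqref{eq:far}, a ball that meets $Y$ has diameter less than $\Delta/100<\sigma/2$. So the points of $Z$ lie in distinct balls. Hence $|Z|\le\kappa$, and the call recurses. Moreover, a ball that contains $z\in Z$ meets no cell other than $Y_z$. Consequently, at most $\kappa-|Z|+1$ balls meet the cell of $p$, and they cover the output of the call on that cell. The cell has diameter at most $2\sigma\le\Delta/10$. Induction gives $p^*$ and $D_0,\dots,D_{h-1}$, with $D_{h-1}\le0.101\Delta$.

Some point of $Y$ is at distance at least $\Delta/2$ from $p$, so some point of $Z$ is at distance at least $0.45\Delta$. By~\eqref{eq:far}, the center of its ball is at a distance $D_h\in[0.44\Delta,1.01\Delta]$ from $p$. Thus $D_h\ge4D_{h-1}$.

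For the last statement, $k$ centers cannot have $k+1$ different distances from $p$.
\qed\end{proof}

\textbf{Levels and groups.}
Let $X$ have $N$ points, and fix an integer $1\le U_0\le N$. The \emph{levels} are the integers $l\ge0$ with $U_l:=2^lU_0<2N$. At every level we partition $X$ into a sequence of \emph{groups}. While at least $U_l$ points remain, find a smallest ball that is centered at a remaining point and holds at least $U_l$ remaining points. Remove $U_l$ of them as the next group. Any leftover points form a last group. The choice of the smallest ball implies:
\begin{enumerate}[(G)]
\item If $x$ lies in a group $G$ of level $l$, then fewer than $U_l$ points of $G$ and of later groups are at distance less than $\diam(G)/2$ from $x$.
\end{enumerate}
Level $l$ has $\lceil N/U_l\rceil\le3N/U_l$ groups, so there are at most $6N/U_0$ groups in total.

\begin{definition}\label{def:protected}
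A set $X'\subseteq X$ is \emph{protected}, with \emph{deficits} $q_l\in\{0,\dots,k\}$, if the following hold whenever $p\in X'$ is far from $k$ balls that leave exactly $U$ points of $X$ uncovered.
\begin{enumerate}[(a)]
\item $U\ge U_0$.
\item If $U\le U_l$ and $G$ is the group of $p$ at level $l$, then some $k-q_l$ of the centers have distances $D_1,D_2,\dots$ from $p$ with $D_1\ge2\,\diam(G)$ and $D_{j+1}\ge4D_j$. We call these centers a \emph{chain} of $p$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:protect}
Let $N\ge2^{k+14}$ and $U_0=\lfloor N/2^{k+7}\rfloor$. In time $O(N^3d)$ one can find a protected set of at least $7N/8$ points with deficits $q_l=\min\{k,5l\}$.
\end{lemma}
\begin{proof}
To \emph{peel $t$ times with depth $h$} means to start from $X$ and call $\Guard(\cdot,k,h)$ $t$ times, each time on the points not yet returned. Peel $U_0$ times with depth $k+1$. Separately, for every level with $5l<k$, order $X$ by its groups of level $l$ and peel $2U_l$ times with depth $k-5l$. Let $X'$ consist of the points that are never returned. As $(3/4)^5\le1/4$, Lemma~\ref{lem:guard}(i) gives
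\[
|X\setminus X'|\le4\cdot2^kU_0+\sum_{l\ge0}2U_l\cdot3\cdot2^k4^{-l}=16\cdot2^kU_0\le N/8 .
\]

Let $p$, the balls and $U$ be as in Definition~\ref{def:protected}. The point $p$ is in the input of every call. Each of the first $U_0$ outputs has an uncovered point, and these outputs are disjoint. This proves (a).

Claim (b) is empty if $5l\ge k$. Otherwise, at least $U_l$ of the $2U_l$ outputs of level $l$ are fully covered. Lemma~\ref{lem:guard}(ii) gives a point $p^*$ in each of them. These are distinct points of $G$ or of later groups. By (G), one of them has $\|p-p^*\|\ge\diam(G)/2$, and the corresponding centers form a chain.

Given all pairwise distances, each of the $O(N)$ groups is found in $O(N^2)$ time. There are at most $N$ peeling calls, and each takes $O(Nkd)$ time.
\qed\end{proof}

\section{Constructing the colorings}\label{app:color}
Fix a protected set $X'$ and a point $x_G$ in every group $G$. For a group $G$ of level $l$, define a seminorm on $\R^{X'}$ by
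\[
\|\xi\|_G=\frac{1}{(q_l+1)\sqrt{U_l}}\ \sup_{g\in\mathcal F(G,q_l)}\Big|\sum_{x\in G\cap X'}\xi_xg(x)\Big| .
\]
Since $0\in\mathcal F(G,q_l)$, Lemma~\ref{lem:min} gives an absolute constant $C_1$ with
\begin{equation}\label{eq:mean}
\E\|\gamma\|_G\le C_1 .
\end{equation}
These few seminorms control all queries.

\begin{lemma}\label{lem:transfer}
Let $\Gamma=\max_l(q_l+1)^22^{-l/2}$.
\begin{enumerate}[(i)]
\item If $\|\xi\|_G\le\beta$ for all groups of all levels, then every query $f$ satisfies
\[
\Big|\sum_{x\in X'}\xi_xf(x)\Big|=O\big(\beta\,\Gamma/\sqrt{U_0}\big)\cdot f(X).
\]
\item If the $\xi_x\in[-1,1]$ are independent with mean zero, then with probability at least $1-\delta$ this hypothesis holds with $\beta=O\big(\sqrt{\log(6N/(U_0\delta))}\big)$.
\end{enumerate}
\end{lemma}
\begin{proof}
\textbf{Slicing a query.}
Let $\lambda=\max\{1,2r\}$. For $\tau\in\{2^j:j\in\mathbb Z\}$, set
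\[
\psi_i(t)=\frac{\clip(\lip_i(t),\tau,2\tau)-\tau}{\lambda\tau},\qquad g_\tau(x)=\min_{i\le k}\psi_i(\|x-c_i\|).
\]
The clipped function is $r$-log-Lipschitz and at most $2\tau$. Between $a$ and $b\ge a$ it therefore grows by at most $2\tau(1-(a/b)^r)\le2\tau r\ln(b/a)$. So $\psi_i$ is a profile. Also $f=\lambda\sum_\tau\tau g_\tau$.

Let $U(\tau)$ be the number of points $x\in X$ with $f(x)>201^{-r}\tau$. Then $\sum_\tau\tau U(\tau)\le2\cdot201^rf(X)$. For Claim (i), it thus suffices to prove
\begin{equation}\label{eq:slice}
\Big|\sum_{x\in X'}\xi_xg_\tau(x)\Big|\le10\beta\,\Gamma\,U(\tau)/\sqrt{U_0}.
\end{equation}

Fix $\tau$, and let $\Lambda=\{p\in X':f(p)>\tau\}$ be the support of $g_\tau$ in $X'$. Assume that $\Lambda\ne\emptyset$. The balls $B_i=\{x:\lip_i(\|x-c_i\|)\le201^{-r}\tau\}$ leave exactly $U(\tau)$ points of $X$ uncovered. By the log-Lipschitz property, every $p\in\Lambda$ is far from all of them. Hence $U(\tau)\ge U_0$, and there is a level $l$ with $U(\tau)\le U_l<2U(\tau)$. Put $q=q_l$. A group of level $l$ is \emph{live} if it meets $\Lambda$.

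\textbf{At most $2q+3$ balls meet live groups.}
Let $\Delta$ be the largest diameter among $\Lambda$ and the live groups. If $\Delta=0$, no ball meets a live group. Otherwise, by~\eqref{eq:far}, the center of a ball that meets a live group is within $3\Delta$ of every point of $\Lambda$. We count such centers.

\emph{Case 1: $\Delta=\diam(G)$ for a live group $G$.}
Take $p\in\Lambda\cap G$. Its chain has $D_2\ge8\Delta$, so at most $q+1$ centers are within $3\Delta$ of $p$.

\emph{Case 2: $\Delta=\|p-p'\|$ for some $p,p'\in\Lambda$.}
A center within $\Delta/2$ of $p$ has its distance from $p'$ in $[\Delta/2,3\Delta/2]$. This range holds at most one member of the chain of $p'$, so there are at most $q+1$ such centers. The range $(\Delta/2,3\Delta]$ of distances from $p$ holds at most two members of the chain of $p$, and hence at most $q+2$ centers.

\textbf{At most $2q+5$ groups are live.}
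Let $G$ be the first live group that a ball $B_i$ meets, and take $x\in G\cap B_i$. As $G$ contains a point far from $B_i$, \eqref{eq:far} gives $\diam(B_i)<\diam(G)/100$. By (G), the ball covers fewer than $U_l$ points of live groups. At most $U_l$ points are uncovered. So the live groups have at most $(2q+4)U_l$ points together, and all of them but at most one have exactly $U_l$ points.

\textbf{Summing over the live groups.}
Let $G$ be live and let $p\in\Lambda\cap G$. The $j$-th member of the chain of $p$ is at distance at least $(2\cdot4^{j-1}-1)\diam(G)\ge4^{j-1}\diam(G)$ from $x_G$. Thus the restriction of $g_\tau$ to $G$ lies in $\mathcal F(G,q)$. The left side of~\eqref{eq:slice} is therefore at most
\[
(2q+5)(q+1)\beta\sqrt{U_l}\le5\beta(q+1)^22^{-l/2}\frac{U_l}{\sqrt{U_0}}\le\frac{10\beta\,\Gamma\,U(\tau)}{\sqrt{U_0}} .
\]

\textbf{Claim (ii).}
By convexity, $\E\|\xi\|_G$ is at most its value for uniform random signs, and that value is at most $\sqrt{\pi/2}\,\E\|\gamma\|_G$. The seminorm depends on at most $U_l$ coordinates, and changing one of them changes it by at most $2/\sqrt{U_l}$. By McDiarmid's inequality, it exceeds its mean by $t$ with probability at most $e^{-t^2/2}$. Now use~\eqref{eq:mean} and a union bound over the at most $6N/U_0$ groups.
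\qed\end{proof}

\begin{proof}[of Lemma~\ref{lem:color}]
Take $X'$ from Lemma~\ref{lem:protect}, and put $N'=|X'|\ge7N/8$. We have $\Gamma=O(1)$ and $U_0\ge\max\{128,N/2^{k+8}\}$. Points outside $X'$ stay uncolored. Independent uniform signs on $X'$ give Claim (ii), by Lemma~\ref{lem:transfer}.

\textbf{Claim (i): existence.}
Let $\mu$ be the standard Gaussian measure on $\R^{X'}$, and let $K$ be the intersection of the sets $\{\xi:\|\xi\|_G\le2C_1\}$ over all groups. By~\eqref{eq:mean}, each of these sets has measure at least $1/2$. Royen's theorem~\cite{Roy} states that $\mu(K_1\cap K_2)\ge\mu(K_1)\mu(K_2)$ for closed convex sets symmetric about the origin. Hence $\mu(K)\ge2^{-6N/128}\ge e^{-0.04N'}$.

The symmetry of $K$ implies $\mu(K+v)\ge e^{-\|v\|^2/2}\mu(K)$ for every $v$. So each translate $K+\sigma/2$, with $\sigma\in\{-1,1\}^{X'}$, has measure at least $e^{-0.165N'}$. Some point thus lies in at least $2^{N'}e^{-0.165N'}$ of the translates. By Hoeffding's inequality, a Hamming ball of radius $N'/5$ contains at most $2^{N'}e^{-0.18N'}$ sign vectors. Hence there are $\sigma,\sigma'$ whose translates intersect and which differ in more than $N'/5\ge N/6$ coordinates. The coloring $\chi=(\sigma-\sigma')/2$ lies in $K-K=2K$. By Lemma~\ref{lem:transfer}(i) with $\beta=4C_1$, its error is $O(\sqrt{2^k/N})$.

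\textbf{Claim (i): search.}
Round $r$ up to an integer, which only adds queries. Embed $X$ isometrically in $\R^N$. The distances from any center to $X$ are also realized by a center in $\R^N$. Apply the existence statement there, and test all $3^N$ colorings as follows.

Numbers $a_x\ge0$ are the values of an $r$-log-Lipschitz function at distances $t_x\ge0$ if and only if $t_x\le t_y$ implies $a_x\le a_y$ and $a_yt_x^r\le a_xt_y^r$. For sufficiency, take the function $\max_ya_y\min\{1,(t/t_y)^r\}$, reading the minimum as $1$ when $t_y=0$. So the existence of a query that violates a given error bound is an existential sentence over the reals. It has $O(kN)$ variables and $N^{O(1)}$ polynomial conditions of constant degree, and can be decided in $2^{N^{O(1)}}$ operations~\cite{Ren}.
\qed\end{proof}

\begin{proof}[of Lemma~\ref{lem:filter}]
Assign the points independently and uniformly to $b=\lceil N^{3/4}\rceil$ buckets. Let $X_1$ be the union of the outputs of $\Guard(\cdot,k,k+1)$ on the non-empty buckets. Then $|X_1|\le2^{k+2}b\le N^{0.95}$. Put each other point in $X_2$ independently with probability $\pi=N^{-1/16}$. By Chebyshev's inequality, $|X_2|\le2N^{15/16}\le N^{0.95}$ except with probability $O(N^{-15/16})$. In the exceptional case we return $X_2=\emptyset$ and count a failure. The total time is $O(Nkd)$.

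Let $U_0=\lceil N^{1/4}\rceil$. Call $p\in X$ \emph{exposed} if it is far from some $k$ balls that leave fewer than $U_0$ points of $X$ uncovered. As in Lemma~\ref{lem:protect}, peeling $U_0$ times with depth $k+1$ would return every exposed point. So there are at most $2^{k+2}U_0$ of them.

Fix an exposed point $p$ and its balls. With probability at least $1-U_0/b$, it is the only uncovered point in its bucket, and then $p\in X_1$ by Lemma~\ref{lem:guard}. Except with probability $O(2^kN^{-1/4})$, the set $X'=X\setminus X_1$ therefore has no exposed point. It is then protected with all deficits equal to $k$.

Apply Lemma~\ref{lem:transfer} to $\xi_x=\mathbf 1[x\in X_2]-\pi$, with failure probability $1/N$, and divide by $\pi$. The relative error is $O(k^2N^{-1/16}\sqrt{\log N})$. Since $N\ge2^{Ck}$, this is at most $N^{-1/20}$, and the total failure probability is at most $N^{-1/5}$.
\qed\end{proof}

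\section{Analysis of Algorithm~\ref{alg:main}}\label{app:main}
\begin{proof}[of Theorem~\ref{thm:main}]
Let $m=|P|=O(nk^{r+1}/\eps)$. All points of $P$ have the same weight. Since $0.95^{28}<1/4$, the filtering has recursion depth at most $28$. It makes $O(1)$ calls to Lemma~\ref{lem:filter} and leaves $O(1)$ parts. Each part has a single weight and at most $\min\{m,M\}$ points.

\textbf{Proof of Claim (ii): size.}
At the start of a round, every class has at most $N$ points. Indeed, during a round a class keeps at most $N/4$ of its points and receives at most $N/2$ from the class of half its weight. Each round creates at most one new class. Since $k^{r+1}=O(2^k)$, we have $m/N_{\rm opt}=O(n)$, so there are $O(\log(2n))$ rounds. At the end there are $O(\log(2n))$ classes, each with at most $N_{\rm opt}$ points, or at most $N_{\rm fast}$ points in the fast variant.

\textbf{Proof of Claim (i): correctness.}
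By Theorem~\ref{thm:seg}, $P$ is an $(\eps/4,k)$-coreset for $L$. Every filtered part has more than $(2^k/(\eps\delta))^C$ points. So the relative errors of the filtering sum to at most $\eps/10$, and its failure probabilities sum to at most $\delta/2$.

In a round, Lemma~\ref{lem:color} is applied only to sets of more than $N/4\ge2^{k+14}$ points. Since $(5/6)^8<1/4$, it is applied at most eight times in a class. There are $O(\log^2(2n))$ random colorings in total. We allow each to fail with probability $\Theta(\delta/\log^2(2n))$, so that all succeed with probability at least $1-\delta/2$.

If a class of weight $\omega$ receives the coloring $\chi$, then the weighted sum of a query $f$ changes by $\omega\sum_x\chi_xf(x)$. Summing over the classes, the relative change in one round is
\[
O\Big(\frac{\eps}{\sqrt C}\sqrt{N_{\rm fast}/N}\Big)\ \text{ if }N>N_{\rm fast},\qquad
O\Big(\frac{\eps}{\sqrt C}\sqrt{N_{\rm opt}/N}\Big)\ \text{ otherwise},
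\]
where the implied constants do not depend on $C$. Both sequences are geometric, so their total is at most $\eps/10$ for large $C$. The final weighted sum is therefore between $(1-\eps/4)(1-\eps/5)$ and $(1+\eps/4)e^{\eps/5}$ times $\loss(f,L)$, for all queries simultaneously. This gives~\eqref{eq:coreset}.

\textbf{Proof of Claim (iii): running time.}
Building and filtering $P$ takes $O(mkd)$ time. The random colorings take
\[
O(M^3d\log^2M)=O(M^4d)=O(md)+d\,(2^k/(\eps\delta))^{O(1)}
\]
time. This proves the bound for the fast variant. The remaining rounds make $O(\log^2(2n))$ searches on at most $N_{\rm fast}$ points each. For constant $k,\eps,\delta$ and large $n$, we have $N_{\rm fast}=O(\log\log n)$. The searches then take $d\cdot2^{(\log\log n)^{O(1)}}=O(nd)$ time.
\qed\end{proof}

\section{Proof of the lower bounds}\label{app:lower}
Let $(S,w)$ satisfy~\eqref{eq:coreset} for all power queries. We write $\loss(f)$ for $\loss(f,L)$. Inequality~\eqref{eq:coreset} passes to pointwise limits of queries that are uniformly bounded on the input. In particular we may use fewer than $k$ centers. We may also spend one center on the constant function $1$, by placing it at distance $R\to\infty$ with weight $1/R$.

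\begin{proof}[of Theorem~\ref{thm:lower}(i)]
After a similarity, the segment is the interval $[0,1]$ of the first axis. Put $K=\lfloor k/4\rfloor$, $J=\max\{1,\lceil K^r\rceil\}$ and $\lambda=1/J$. Cut the segment into $J$ equal intervals. Let $y$ be the midpoint of one of them, and let $B$ be the open ball of radius $\lambda/2$ about $y$. These $J=\Omega(k^r)$ balls are disjoint, so it suffices to prove $|S\cap B|=\Omega(k/\eps)$.

\textbf{A query concentrated near $B$.}
If $K=0$, let $f=1$. Otherwise put $t_i=\lambda+(i/K)^{r+1}$ for $0\le i\le K$. Let $f$ be the minimum of $1$ and the power query with centers $y\pm t_i$ and weights $2/t_i$, for $1\le i\le K$. Then $f=1$ on $B$. Also
\[
t_i-t_{i-1}\le(r+1)i^r/K^{r+1}\le(r+1)t_i/i .
\]
So $f\le(2(r+1)/i)^r$ at the points of the segment whose distance from $y$ is in $[t_{i-1},t_i]$. These points contribute $O(K^{-r-1})$ to the loss. As $t_K>1$, we get $\loss(f)\le2\lambda+O(K^{-r})$. In both cases, $\loss(f)=O(\lambda)$, and $k'=k-2K-1\ge\max\{1,k/4\}$ centers are unused.

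\textbf{The ball is heavy.}
Add the center $y$ with weight $2/\lambda$. The loss drops by $\lambda r/(r+1)$, and the weighted sum over $S$ drops by at most $w(S\cap B)$. By~\eqref{eq:coreset}, the two drops differ by $O(\eps\lambda)$. For small $\eps_0$, it follows that $w(S\cap B)=\Omega(\lambda)$.

\textbf{Its points are light.}
Instead, add centers at any $k'$ or fewer points of $S\cap B$, and let their weights tend to infinity. In the limit the loss is unchanged, and the weighted sum drops by at least the total weight of these points. That weight is therefore $O(\eps\lambda)$. Hence $\lceil|S\cap B|/k'\rceil=\Omega(1/\eps)$, which gives $|S\cap B|=\Omega(k/\eps)$ for small $\eps_0$.
\qed\end{proof}

\begin{proof}[of Theorem~\ref{thm:lower}(ii)]
Put $r'=\min\{1,r/2\}$, $s=\lfloor(r'/(17\eps))^2\rfloor$ and $H=\lfloor\log(n/(s2^{k-2}))\rfloor$. For small $\eps_0$ we have $s\ge1$ and $s=\Omega(\eps^{-2})$. Also $d\ge2s$ and $H\ge\frac12\log n$.

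\textbf{The instance.}
Choose $\theta>0$ small, and then $\zeta>0$ much smaller. For $\sigma\in\{0,1\}^{k-3}$ and $1\le l\le H$, define the following points of the first axis:
\[
z_\sigma=\sum_{i=1}^{k-3}\sigma_i\theta^i,\qquad y_{\sigma,l}=z_\sigma+\theta^{k+l}.
\]
The input has $2^l$ copies of $y_{\sigma,l}+\zeta e_j$ for every $\sigma$, $l$ and $1\le j\le s$, where $e_1,\dots,e_d$ is the standard basis. These are fewer than $s2^{k-3}2^{H+1}\le n$ points. We add copies of the origin to reach $n$, and regard every point as a segment of length zero. The balls $B(y_{\sigma,l},3\zeta)$ are disjoint and miss the origin. We show that each contains more than $s/2$ points of $S$. This gives $|S|>2^{k-4}Hs$, as required.

\textbf{Isolating one ball.}
Fix $y=y_{\sigma,l}$ and $B=B(y,3\zeta)$. For $1\le i\le k-3$, put a center at $\sum_{j<i}\sigma_j\theta^j+(1-\sigma_i)\theta^i$ with weight $2\theta^{-i}$. Put another at $z_\sigma$ with weight $2\theta^{-k-l}$. Let $f$ be the minimum of this power query and $1$. It uses $k-1$ centers, and one of them is the origin.

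As $\theta\to0$, the weighted distance from $y$ to each of the $k-2$ finite centers tends to $2$. If $\sigma'$ first differs from $\sigma$ at position $i$, then the weighted distance from $y_{\sigma',l'}$ to the $i$-th center tends to $0$. For $l'>l$, the weighted distance from $y_{\sigma,l'}$ to $z_\sigma$ tends to $0$. Only the $s(2^{l+1}-2)$ points near $y_{\sigma,1},\dots,y_{\sigma,l}$ are left. Thus, for small $\theta$ and $\zeta$,
\[
f=1\text{ on }B,\qquad \loss(f)\le s2^{l+1}.
\]

\textbf{Two queries that $S$ cannot distinguish.}
For a unit vector $v$, use the last center to form
\[
f_v(x)=\min\Big\{f(x),\ \big(\|x-y-\zeta v\|/(\sqrt2\,\zeta)\big)^r\Big\}.
\]
It agrees with $f$ outside $B$, and $f_v(y+\zeta e_j)=\min\{1,(1-v_j)^{r/2}\}$.

Suppose that $|S\cap B|\le s/2$. Let $V$ be the space of vectors in $\mathrm{span}(e_1,\dots,e_s)$ that are orthogonal to $p-y$ for all $p\in S\cap B$. Then $\dim V\ge s/2$, so a vertex of the polytope $V\cap[-1,1]^s$ has at least $s/2$ coordinates equal to $\pm1$. After normalizing it and possibly negating it, we get a unit vector $v\in V$ with $v_j\ge1/\sqrt s$ for at least $s/4$ indices $j$. Since $d\ge2s$, there is also a unit vector $v'$ orthogonal to $e_1,\dots,e_s$ and to all these vectors $p-y$.

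The queries $f_v$ and $f_{v'}$ agree on $S$. As $1-(1-t)^{r/2}\ge r't$ on $[0,1]$, inequality~\eqref{eq:coreset} implies
\[
2^l\cdot\frac s4\cdot\frac{r'}{\sqrt s}\le\loss(f_{v'})-\loss(f_v)\le2\eps\cdot s2^{l+1}.
\]
Hence $\sqrt s\ge r'/(16\eps)$, which contradicts the choice of $s$.

The contradiction has slack, and the queries used form an equicontinuous family. So the bound also holds when the input points are replaced by sufficiently short segments of positive length.
\qed\end{proof}

\end{document}
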